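# Gaussian Concentration in the Rank Metric and Robust Two-Sample Tests for Matrix-Valued Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Artefacts in matrix-valued data often have low rank, but they may be arbitrarily large and may affect every observation. We study how much such contamination can conceal. Our main result is a concentration inequality. If a Borel function of a $p\times q$ matrix changes by at most one under every rank-one perturbation, then its value at a standard Gaussian matrix is sub-Gaussian with variance proxy $O(\log 2pq)$. Bounded differences give only $O(\min(p,q))$, and the logarithm is optimal when $\log p\asymp\log q$. Analogous bounds hold for matrix normal laws, the Gaussian orthogonal ensemble, and Wishart and matrix $t$ laws with integer degrees of freedom. As a consequence, at every sample size, contamination of average rank $r$ can conceal any alternative whose Kullback–Leibler divergence from a matrix normal null is a small multiple of $r^2/\log 2pq$. We also find the minimax rate for detecting a mean difference with $k$ prominent singular values, assuming white Gaussian noise, equal sample sizes, $p\asymp q$ and $1\le r\le k/16$.

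**Keywords:** matrix-valued data, robust two-sample test, rank metric, concentration of measure, projection averaging

## 1. Introduction

Errors in matrix-valued observations frequently have a linear structure. In an electroencephalogram, an eye movement adds one time course to many electrodes, and a faulty electrode alters one channel. Each is a perturbation of rank one. Such errors can occur in every recording, so they are not covered by models in which most observations are clean.

Let $X_1,\dots,X_n\sim P$ and $Y_1,\dots,Y_n\sim Q$ be independent samples in $\mathbb R^{p\times q}$, and consider

$$H_0:P=Q\quad\text{versus}\quad H_1:P\ne Q. \tag{1}$$

Liu, Li, You and Zhang (henceforth LLYZ) seek tests of (1) that use the matrix structure and withstand contamination. Their statistics average over the projections $a^TXb$, or over $a^TXa$ for symmetric data. Following Kim et al. (2020), they assess robustness by replacing a small fraction of the observations. We ask what any test can achieve when contamination is instead measured by rank.

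The answer depends on the class

$$\mathcal F=\{f:\mathbb R^{p\times q}\to\mathbb R\ \text{Borel}:\ |f(x)-f(y)|\le \operatorname{rank}(x-y)\ \text{for all }x,y\}.$$

Its members need not be continuous or be functions of the spectrum. Let $G$ have independent $N(0,1)$ entries. Replacing one row or column at a time gives $\operatorname{Var}f(G)\le p\wedge q$. To our knowledge, no better order was known for the whole class. We prove that

$$\mathbb P\{|f(G)-Ef(G)|\ge t\}\le 2\exp\Big\{-\frac{ct^2}{\log 2pq}\Big\}\qquad(f\in\mathcal F,\ t\ge0). \tag{2}$$

Both projections of LLYZ enter the proof. The symmetric projection controls each Euclidean scale, and the double projection shows that only logarithmically many scales matter.

Our contributions are the following.

(a) We prove (2) and the corresponding isoperimetric inequality. The logarithm is optimal when $\log p\asymp\log q$.

(b) We show that standard Gaussian smoothing makes every member of $\mathcal F$ Lipschitz in Frobenius norm, with constant 8 in all dimensions.

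(c) We extend (2) to standard models for symmetric, positive-definite and heavy-tailed matrices. For these null laws we bound the power of every test under contamination.

(d) For mean differences in white Gaussian noise with $p\asymp q$, we obtain the minimax separation rate up to constants, in the range stated in Theorem 4.

Section 2 introduces the model and the two tools. Section 3 contains the main results. Section 4 relates them to earlier work, and Section 5 discusses their limits. Proofs are in the appendices.

## 2. Methodology

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, and $s_1\ge s_2\ge\cdots$ for singular values. The law of $X$ is $P_X$. The letters $c,C$ denote positive absolute constants unless stated otherwise. A variable $Z$ is *$v$-sub-Gaussian* if $Ee^{\lambda(Z-EZ)}\le e^{v\lambda^2/2}$ for all real $\lambda$.

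### 2.1 Contamination measured by rank

For arrays $x=(x_i)_{i\le n}$ and $y=(y_i)_{i\le n}$ of matrices, put

$$\bar d(x,y)=\frac1n\sum_{i=1}^n\operatorname{rank}(x_i-y_i).$$

**Definition 1** *An $r$-contamination is a possibly randomized rule that sees both samples $X,Y$ and replaces them by $\widetilde X,\widetilde Y$ with $\bar d(\widetilde X,X)\le r$ and $\bar d(\widetilde Y,Y)\le r$.*

This includes corrupting $r$ rows of every observation. It also includes replacing a fraction $r/(p\wedge q)$ of the observations.

**Definition 2** *The rank transport distance is $W(P,Q)=\min E\operatorname{rank}(X-Y)$, where the minimum is over couplings of $X\sim P$ and $Y\sim Q$.*

This distance determines, up to a constant, how much contamination a testing problem tolerates.

**Proposition 1** *Let $r>0$.*

**(i)** *Suppose that a test rejects with probability at most $\alpha$ on clean samples from $(Q,Q)$. Then, under some $r$-contamination, its power at $(P,Q)$ is at most $\alpha+W(P,Q)/r$.*

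**(ii)** *If $W(P,Q)>4r$, there are tests whose type-I error under $H_0$ and type-II error at $(P,Q)$ tend to zero as $n\to\infty$, uniformly over $r$-contaminations.*

### 2.2 Symmetric projection and a smoothing inequality

**Theorem 1** *For $f\in\mathcal F$, $\sigma>0$ and $x,y\in\mathbb R^{p\times q}$,*

$$|Ef(x+\sigma G)-Ef(y+\sigma G)|\le 8\|x-y\|_F/\sigma .$$

*Equivalently, $W(P_{x+\sigma G},P_{y+\sigma G})\le8\|x-y\|_F/\sigma$.*

Thus a mean shift of Frobenius norm one, even if it has full rank, can be reproduced exactly in law by a perturbation of expected rank at most 8. The proof imitates the shift by a random rank-one matrix whose row and column directions share the same random signs. The error of this imitation is bounded by half of the constant being estimated, and can therefore be absorbed.

### 2.3 Double projection and regularization

Theorem 1 deteriorates as $\sigma\to0$, so small scales need a different argument. For independent standard Gaussian vectors $a,b$, LLYZ compute

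$$E\exp\{i\sqrt s\,a^T\xi b\}=\det(I+s\xi^T\xi)^{-1/2}. \tag{3}$$

This identity shows that a law which is insensitive to a random rank-one shift is also insensitive to a full Gaussian shift. Let $h^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$, and let $\tau_x\mu$ be the translate of $\mu$ by $x$.

**Lemma 1** *For every probability law $\mu$ with a density on $\mathbb R^{p\times q}$ and every $s>0$,*

$$E\,h^2(\mu,\tau_{\sqrt sG}\,\mu)\le3\,E\,h^2(\mu,\tau_{\sqrt s\,ab^T}\,\mu).$$

Insensitivity to rank-one shifts can in turn be obtained by resampling a few rows and columns in suitable bases.

**Lemma 2** *Suppose that $\mathrm{KL}(P_X\|P_G)\le D<\infty$, and put $s=1/(64pq)$. There is a random matrix $X'$, coupled with $X$, such that*

$$\operatorname{rank}(X-X')\le56\sqrt D\ \text{ a.s.},\qquad \mathrm{KL}(P_{X'}\|P_G)\le D,\qquad \mathrm{TV}(P_{X'},P_{X'+\sqrt sG})\le\tfrac14,$$

*where $G$ is independent of $X'$.*

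The square root arises because $k$ rows and $k$ columns cost rank $2k$, while they meet in $k^2$ entries among which the relative entropy is divided.

## 3. Concentration and robustness

### 3.1 Concentration in the rank metric

**Theorem 2** **(i)** *If Borel sets $A,B\subset\mathbb R^{p\times q}$ satisfy $P_G(A),P_G(B)\ge e^{-D}$, then there are $x\in A$ and $y\in B$ with*

$$\operatorname{rank}(x-y)\le C\sqrt{D\log 2pq}.$$

**(ii)** *For every $f\in\mathcal F$, the variable $f(G)$ is $C\log(2pq)$-sub-Gaussian.*

**(iii)** *There is an $f\in\mathcal F$ with $\operatorname{Var}f(G)\ge c\log\{2(p\wedge q)\}$.*

By part (i), given any set of Gaussian probability one half, a Gaussian matrix lies within rank $C\sqrt{\log 2pq}$ of that set with probability at least $0.99$.

### 3.2 Symmetric, positive-definite and heavy-tailed data

Say that a law has *rank concentration $v$* if every member of $\mathcal F$, for matrices of the appropriate size, is $v$-sub-Gaussian under it. Products and inverses are Lipschitz for the rank metric without any bound on norms. Theorem 2 therefore extends to some laws that have no mean.

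**Corollary 1** *Let $M,A,B$ be deterministic matrices of compatible sizes.*

**(i)** *Let $R$ be independent of $G$, and suppose that every function of $R$ that is 1-Lipschitz in Frobenius norm is $v$-sub-Gaussian. Then $M+A(G+R)B$ has rank concentration $C\log(2pq)+64v$. Taking $R=0$ covers every matrix normal law.*

**(ii)** *The symmetric matrix $G+G^T$ (for $p=q$) and the noncentral Wishart matrix $(M+AG)(M+AG)^T$ have rank concentration $C\log 2pq$.*

**(iii)** *Every $p\times q$ matrix $t$ law with integer degrees of freedom $\nu\ge1$ has rank concentration $C\log(\nu+p+q)$.*

### 3.3 Limits of robust testing

The first consequence places no structural assumption on the alternative.

**Theorem 3** **(i)** *If $Q$ has rank concentration $v$, then for every $P$,*

$$W(P,Q)\le\sqrt{2v\,\mathrm{KL}(P\|Q)}.$$

*Hence, for every $n$ and $r>0$, any level-$\alpha$ test of (1) has power at most $\alpha+r^{-1}\sqrt{2v\,\mathrm{KL}(P\|Q)}$ at $(P,Q)$ under some $r$-contamination.*

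**(ii)** *There is a law $P$ with $\mathrm{KL}(P\|P_G)\le\log2$ and $W(P,P_G)\ge c\sqrt{\log\{2(p\wedge q)\}}$.*

For square Gaussian matrices, contamination of rank $C\sqrt{\log 2p}$ therefore conceals every alternative with divergence at most one. By Proposition 1(ii), rank $c\sqrt{\log 2p}$ does not.

For mean differences we can include the effect of the sample size. Let $P=P_{M_1+G}$ and $Q=P_{M_2+G}$, with both means unknown. A difference of rank at most $r$ can be erased however large it is, so separation must involve more than $r$ singular values. We consider

$$H_1(k,\rho):\ \sqrt k\,s_k(M_1-M_2)\ge\rho,$$

and define

$$\Psi(N)=r^2+\min\Big\{\frac{kN}{n},\ \frac{rN}{\sqrt n}\Big\}.$$

**Theorem 4** *For $\alpha\in(0,1/4)$ there are $c_\alpha,C_\alpha>0$ such that the following hold for all $n\ge1$, real $r\ge1$ and integers $k$ with $16r\le k\le p\wedge q$.*

**(i)** *If $\rho^2\ge C_\alpha\Psi(p\vee q)$, there is a test of $M_1=M_2$ against $H_1(k,\rho)$, depending on $k,r,\alpha$, whose two error probabilities are at most $\alpha$ for all means and all $r$-contaminations.*

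**(ii)** *If $\rho^2\le c_\alpha\Psi(\sqrt{pq})$, every test of level $\alpha$ on clean data has power at most $2\alpha$ at some point of $H_1(k,\rho)$ under some $r$-contamination.*

The bounds match when $p\asymp q$. For example, take $p=q=k$, $r=1$ and $n\le p^2$. The squared separation rate is then $p/\sqrt n$, whereas the chi-squared test on clean data attains $p/n$.

The term $r^2$ does not vanish as $n$ grows, and it distinguishes rank from row contamination. Suppose that $M_1-M_2=\delta I_p$ with $M_2=0$ and $0<\delta\le1$. The mean number of positive diagonal entries differs between the populations by order $p\delta=\sqrt p\,\rho$. With $r$ corrupted rows per observation, a signal $\rho$ of order $r/\sqrt p$ is thus detectable for large $n$. With rank-$r$ contamination, Theorem 1 shows that order $r$ is necessary.

## 4. Related Works

### 4.1 Projection averaging

From LLYZ we use the two forms of projection and identity (3). We do not use their claim that rank-one projections determine a matrix law, which fails as stated. Indeed, let $p=q\ge2$, let $O$ be Haar orthogonal, and let $\chi_p$ be an independent chi variable. Then $Gb$ and $\chi_pOb$ have the same law for every $b$, although $G$ and $\chi_pO$ do not. Lemma 1 needs only the decay of their kernel.

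### 4.2 Concentration for random matrices

Guntuboyina and Leeb (2009) and Bordenave et al. (2011) combine rank inequalities with bounded differences. Their argument applies to any independent rows and gives a variance proxy linear in the number of rows. For particular eigenvalue counts, logarithmic or polylogarithmic fluctuations are known from exact formulas and local laws (Costin and Lebowitz, 1995; O'Rourke, 2010; Erdős et al., 2012). Theorem 2 shows that, for square Gaussian matrices, no member of $\mathcal F$ fluctuates more than these counts, up to a constant. Over a finite field, the spectrum of the bilinear forms scheme (Delsarte, 1978) gives bounded variance. By Theorem 2(iii), this is false over the reals.

Several ingredients have known origins. The overlap calculation in Theorem 1 is the second-moment method for spiked matrices (Montanari et al., 2017; Perry et al., 2018). The entropy pigeonhole argument in Lemma 2 is related to the pinning arguments of Montanari (2008) and Raghavendra and Tan (2012). The heat martingale in Theorem 2 is a classical proof of Gaussian concentration. The link between concentration and transport is due to Marton (1986) and Bobkov and Götze (1999).

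### 4.3 Robust inference

Contamination of whole observations is treated by Huber (1965) and Chen et al. (2016), and contamination of coordinates by Z. Liu et al. (2021). Our test in Theorem 4 asks whether the data are close to a regular sample, in the spirit of the minimum-distance methods of Zhu et al. (2022). Canonne et al. (2023) show that an adversary who sees the sample creates an intermediate regime in robust mean testing. The term $rN/\sqrt n$ is its counterpart here.

## 5. Discussion

We have shown that Gaussian matrices concentrate in the rank metric at scale $\sqrt{\log 2pq}$, and have derived the resulting limits on robust testing. Several questions remain open. We do not know whether $\log 2pq$ can be replaced by $\log\{2(p\wedge q)\}$ in (2). The bounds in Theorem 4 are proved to match only for comparable dimensions, and we give no efficient algorithm for its test. Our lower bounds allow the adversary to distribute an average rank budget among the observations, and do not address a separate cap for each observation.

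## Appendix A: Proofs

We use the following standard facts.

**(F1)** For a bounded lower semicontinuous metric on a Euclidean space, the optimal transport cost is attained. It equals the supremum of $E_Pf-E_Qf$ over measurable 1-Lipschitz functions (Villani, 2003, Theorems 1.3 and 1.14). This applies to rank and to $\bar d$.

Borel functions suffice. Suppose that $f$ is measurable and 1-Lipschitz on a set of full measure. By Lusin's theorem, exhaust that set up to a null set by compact sets $K_j$ on which $f$ is continuous. Then $\inf_j\min_{y\in K_j}\{f(y)+\operatorname{dist}(x,y)\}$ is Borel, is 1-Lipschitz everywhere, and equals $f$ almost everywhere.

**(F2)** If $f$ is $v$-sub-Gaussian under $Q$, then $|E_Pf-E_Qf|\le\sqrt{2v\,\mathrm{KL}(P\|Q)}$. A Euclidean $L$-Lipschitz function of a standard Gaussian vector is $L^2$-sub-Gaussian (Boucheron et al., 2013, Lemma 4.18 and Theorem 5.5).

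**(F3)** We have $\mathrm{TV}\le h$ and $h^2\le\mathrm{KL}$, and $h^2$ is subadditive over products. Also $h^2(N(0,I),N(x,I))\le|x|^2/4$.

**Proof of Proposition 1.** (i) Take an optimal coupling of $P$ and $Q$. Given $X_i$, draw $X_i^0\sim Q$ from this coupling, independently over $i$. Output $X^0$ if $\bar d(X,X^0)\le r$, and output $X$ otherwise. Leave $Y$ unchanged. By Markov's inequality, the output differs from the null sample $(X^0,Y)$ with probability at most $W(P,Q)/r$.

(ii) By (F1), there are $f\in\mathcal F$ and $\epsilon>0$ with $E_Pf-E_Qf=4r+2\epsilon$. Reject when the difference of the two sample averages of $f$ exceeds $2r+\epsilon$. Contamination changes this difference by at most $2r$. Since $f$ has oscillation at most $p\wedge q$, Hoeffding's inequality completes the proof. ∎

**Proof of Theorem 1.** Put

$$K=\sup_{f\in\mathcal F}\|E\{Gf(G)\}\|_F .$$

This is finite because members of $\mathcal F$ have oscillation at most $p\wedge q$. The class $\mathcal F$ is invariant under translations and dilations of the argument. Hence

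$$\|\nabla_xEf(x+\sigma G)\|_F=\sigma^{-1}\|E\{Gf(x+\sigma G)\}\|_F\le K/\sigma. \tag{4}$$

It suffices to show that $K\le8$.

Fix $f\in\mathcal F$, and let $f=\sum_{j\ge0}f_j$ be its decomposition by Hermite degree in $L^2(P_G)$. The function $x\mapsto Ef((x+G)/\sqrt2)$ has expansion $\sum_j2^{-j/2}f_j$, and by (4) its gradient has norm at most $K$. Integrating the squared gradient gives

$$\sum_{j\ge1}j2^{-j}\|f_j\|_2^2\le K^2. \tag{5}$$

Let $M=\sum_lm_lu_lv_l^T$ be a singular value decomposition with $\sum_lm_l^2=1$. For independent uniform signs $\epsilon_l$, define

$$S=\frac14\Big(\sum_l\epsilon_l\sqrt{m_l}\,u_l\Big)\Big(\sum_l\epsilon_l\sqrt{m_l}\,v_l\Big)^T .$$

Then $S$ has rank one and $ES=M/4$. For an independent copy $S'$,

$$\langle S,S'\rangle=\frac1{16}\Big(\sum_lm_l\epsilon_l\epsilon_l'\Big)^2 .$$

Take $S$ independent of $G$. The density of $G+S$ relative to $P_G$ is $\Lambda(x)=E\exp\{\langle S,x\rangle-\|S\|_F^2/2\}$. The Hermite generating function gives $\Lambda_0=1$, $\Lambda_1(x)=\langle M,x\rangle/4$, and

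$$\|\Lambda_j\|_2^2=\frac{E\langle S,S'\rangle^j}{j!}\le16^{-j}\frac{(2j-1)!!}{j!}\le\frac38\,8^{-j}\qquad(j\ge2).$$

The first inequality holds because the even moments of a Rademacher sum of variance one are at most the Gaussian moments. By (5) and Cauchy–Schwarz,

$$\Big|\sum_{j\ge2}\langle f_j,\Lambda_j\rangle\Big|\le K\Big(\sum_{j\ge2}\frac{2^j}{j}\|\Lambda_j\|_2^2\Big)^{1/2}\le K\Big(\frac3{16}\sum_{j\ge2}4^{-j}\Big)^{1/2}=\frac K8 .$$

Since $S$ has rank one,

$$1\ge Ef(G+S)-Ef(G)\ge\frac14\langle M,E\{Gf(G)\}\rangle-\frac K8 .$$

Taking the supremum over $M$ and $f$ gives $1\ge K/4-K/8$, so $K\le8$. The transport form follows from (F1). ∎

**Proof of Lemma 1.** Let $\psi$ be the square root of the density of $\mu$, and let $\widehat\psi$ be its unitary Fourier transform. By Plancherel's theorem,

$$h^2(\mu,\tau_x\mu)=2\int(1-\cos\langle x,\xi\rangle)\,|\widehat\psi(\xi)|^2\,d\xi .$$

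Put $t=s\|\xi\|_F^2$. The mean of the cosine is $e^{-t/2}$ for $x=\sqrt sG$. For $x=\sqrt s\,ab^T$, integrating first over $a$ and then over $b$ gives (3), which is at most $(1+t)^{-1/2}$. Finally,

$$1-e^{-t/2}\le\min(1,t/2)\le3\{1-(1+t)^{-1/2}\},$$

because the last expression is increasing and concave, vanishes at $0$, and exceeds $1$ at $t=2$. ∎

**Proof of Lemma 2.** Let $k=\lfloor28\sqrt D\rfloor+1$. If $k>p\wedge q$, take $X'$ to be an independent standard Gaussian matrix. The rank and entropy bounds are then immediate, and (F3) gives the third bound. Assume from now on that $k\le p\wedge q$.

*Step 1: choosing two subspaces.* For orthonormal bases $(u_i)$ and $(v_j)$, put $Z_{ij}=u_i^TXv_j$. Let $\kappa_{ij}$ be the expected divergence from $N(0,1)$ of the conditional law of $Z_{ij}$ given

$$\{Z_{i'j'}:\ i'\ge i,\ j'\ge j,\ (i',j')\ne(i,j)\}.$$

All these entries follow $(i,j)$ in lexicographic order. By convexity, conditioning on every lexicographically later entry can only increase the expected divergence. The chain rule and the orthogonal invariance of $P_G$ therefore give

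$$\sum_{i,j}\kappa_{ij}\le D .$$

Now choose the two bases independently from Haar measure. For some $i,j\le k$ we have $E\kappa_{ij}\le D/k^2$. Fix $u_1,\dots,u_{i-1}$ and $v_1,\dots,v_{j-1}$ so that the conditional expectation of $\kappa_{ij}$ obeys the same bound. Let $\mathcal U$ and $\mathcal V$ be the orthogonal complements of these two families. Put $H=\mathcal U\otimes\mathcal V$, let $X_H$ be the orthogonal projection of $X$ onto $H$, and let $\mu$ be its law. This law has a density on $H$ because $D<\infty$.

For unit vectors $u\in\mathcal U$ and $v\in\mathcal V$, let $\mu_{uv}$ be the law obtained by replacing the coordinate of $X_H$ along $uv^T$ with an independent $N(0,1)$ variable. The entries on which $\kappa_{ij}$ conditions are exactly the coordinates of $X_H$ orthogonal to $u_iv_j^T$. Thus $\kappa_{ij}=\mathrm{KL}(\mu\|\mu_{u_iv_j})$. For independent uniform unit vectors $u\in\mathcal U$ and $v\in\mathcal V$, we obtain

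$$E\,\mathrm{KL}(\mu\|\mu_{uv})\le D/k^2. \tag{6}$$

*Step 2: passing to Gaussian shifts.* Under $\mu_{uv}$, the coordinate along $uv^T$ is an independent standard normal. The triangle inequality and (F3) give

$$h(\mu,\tau_{tuv^T}\mu)\le2\sqrt{\mathrm{KL}(\mu\|\mu_{uv})}+|t|/2 .$$

Let $a,b$ be independent standard Gaussian vectors in $\mathcal U,\mathcal V$. Their directions are uniform, and $E|a|^2|b|^2\le pq$. By (6),

$$E\,h^2(\mu,\tau_{\sqrt s\,ab^T}\mu)\le8D/k^2+spq/2 .$$

Let $X'$ be the sum of $X_H$ and an independent standard Gaussian element of $H^\perp$. Apply Lemma 1 on $H$ and (F3) on $H^\perp$. This yields

$$E\,h^2(P_{X'},\tau_{\sqrt sG}P_{X'})\le\frac{24D}{k^2}+\frac74spq\le\frac{24}{784}+\frac7{256}<\frac1{16}.$$

The total variation bound follows from convexity and $\mathrm{TV}\le h$.

Every element of $H^\perp$, and in particular $X-X'$, has rank at most $(i-1)+(j-1)\le56\sqrt D$. Finally, the passage from $X$ to $X'$ preserves $P_G$, so it does not increase relative entropy. ∎

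**Proof of Theorem 2.** (i) For $f\in\mathcal F$, write $F_t(x)=Ef(x+\sqrt tG)$, and put $s=1/(64pq)$. Let $(\beta_t)$ be standard Brownian motion in $\mathbb R^{p\times q}$. By Itô's formula, $F_{1+s-t}(\beta_t)$ is a martingale on $[0,1]$. By Theorem 1, its quadratic variation is at most

$$v_0=\int_0^1\frac{64\,dt}{1+s-t}=64\log(1+64pq).$$

The exponential martingale then shows that $F_s(G)$ is $v_0$-sub-Gaussian.

Let $m$ be the smallest rank of $x-y$ with $x\in A$ and $y\in B$. By inner regularity, we may replace $A$ and $B$ by compact subsets, at the cost of an arbitrarily small increase in $D$. Define

$$f(x)=\min\Big\{m,\ \min_{y\in A}\operatorname{rank}(x-y)\Big\}.$$

This function is lower semicontinuous and belongs to $\mathcal F$. It takes values in $[0,m]$, vanishes on $A$, and equals $m$ on $B$.

The laws $P_G(\cdot\mid A)$ and $P_G(\cdot\mid B)$ have relative entropy at most $D$. Let $X_A'$ and $X_B'$ be the matrices supplied by Lemma 2. Its rank and total variation bounds give

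$$EF_s(X_A')\le56\sqrt D+\frac m4,\qquad EF_s(X_B')\ge m-56\sqrt D-\frac m4 .$$

By its entropy bound and (F2), both expectations are within $\sqrt{2v_0D}$ of $EF_s(G)$. Therefore

$$m\le224\sqrt D+4\sqrt{2v_0D}\le C\sqrt{D\log 2pq}.$$

(ii) Let $m_f$ be a median of $f(G)$ and let $t>0$. The sets $A=\{f\le m_f\}$ and $B=\{f\ge m_f+t\}$ are at rank distance at least $t$, and $P_G(B)\le P_G(A)$. If $P_G(B)>0$, part (i) with $D=-\log P_G(B)$ gives $P_G(B)\le\exp\{-ct^2/\log 2pq\}$. The same argument applies to $-f$. Integrating these tails and recentring at the mean proves (ii).

(iii) Put $l=p\wedge q$, and let $x_0$ be the leading $l\times l$ block of $x$. Let $f(x)$ be the number of positive eigenvalues of $x_0+x_0^T$. The quadratic forms of $x_0$ and $y_0$ agree on $\ker(x_0-y_0)$, which has codimension at most $\operatorname{rank}(x-y)$. Hence $f\in\mathcal F$.

The law of $f(G)$ is symmetric about $l/2$ and is nondegenerate for every $l$. The central limit theorem for bulk eigenvalues of the Gaussian orthogonal ensemble (O'Rourke, 2010), written in terms of the counting function, states that

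$$\pi\{f(G)-l/2\}/\sqrt{\log l}\ \xrightarrow{d}\ N(0,1)\qquad(l\to\infty).$$

It follows that, for all $l\ge1$,

$$E\{f(G)-l/2\}_+\ge c\sqrt{\log 2l}. \tag{7}$$

This proves (iii). ∎

**Proof of Corollary 1.** (i) If $f$ is 1-Lipschitz for rank, so is $x\mapsto f(M+AxB)$. Apply Theorem 2(ii) conditionally on $R$. By Theorem 1, the conditional mean is an 8-Lipschitz function of $R$, and is therefore $64v$-sub-Gaussian. Multiplying the two bounds on moment generating functions proves the claim.

(ii) Both maps are 2-Lipschitz for rank. For the second, use $xx^T-yy^T=(x-y)x^T+y(x-y)^T$.

(iii) Let $[Z,Z']$ be a standard Gaussian matrix with $\nu+p-1$ rows, whose two blocks have $p$ and $q$ columns. Put $[S,R]=Z^T[Z,Z']$ and $T=S^{-1}R$. Given $Z$, the columns of $T$ are independent $N(0,S^{-1})$, and $S$ is Wishart. Hence $T$ has the standard matrix $t$ law (Gupta and Nagar, 2000, Chapter 4).

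The map $[Z,Z']\mapsto[S,R]$ is 2-Lipschitz for rank. For two inputs with invertible $S$,

$$S_1(T_1-T_2)=(R_1-R_2)-(S_1-S_2)T_2,$$

so $\operatorname{rank}(T_1-T_2)\le\operatorname{rank}[S_1-S_2,R_1-R_2]$. Thus $T$ is a 2-Lipschitz function of $[Z,Z']$ on a set of full measure. Apply the extension in (F1) and Theorem 2(ii). A general matrix $t$ law is the law of $M+ATB$. ∎

**Proof of Theorem 3.** Part (i) follows from (F1), (F2) and Proposition 1(i). For (ii), take $f$ as in (7) and $P=P_G(\cdot\mid f\ge l/2)$. The conditioning event has probability at least one half, so the relative entropy is at most $\log2$. Moreover, $W(P,P_G)\ge E_Pf-l/2\ge E\{f(G)-l/2\}_+$. ∎

**Proof of Theorem 4(i).** Constants in this proof may depend on $\alpha$. Put $N=p\vee q$, $R=4r$ and $\Delta=(M_1-M_2)/\sqrt2$. Then

$$Z_i=(X_i-Y_i)/\sqrt2=\Delta+G_i,$$

where the $G_i$ are independent standard Gaussian matrices. The contaminated differences satisfy $\bar d(\widetilde Z,Z)\le2r$.

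For an array $(e_i)$ of $k\times k$ matrices, define the norm

$$\|(e_i)\|_R=\sup\Big\{\frac1n\sum_i\langle e_i,\theta_i\rangle:\ \|\theta_i\|\le1,\ \frac1n\sum_i\|\theta_i\|_*\le R\Big\}.$$

A bar over a matrix denotes the average over $i$. Let $\mathcal N_b$ be the compact set of arrays $g$ satisfying

$$\|\bar g\|\le b\sqrt{N/n},\qquad\big|\|\bar g\|_F^2-pq/n\big|\le bN/n, \tag{8}$$

$$\frac1n\sum_i\big(\|g_i\|-3\sqrt N\big)_+\le b/\sqrt N, \tag{9}$$

$$\sup_{U,V}\|(U^Tg_iV)\|_R\le b\big(R\sqrt k+\sqrt{RkN/n}\big). \tag{10}$$

The supremum is over $U\in\mathbb R^{p\times k}$ and $V\in\mathbb R^{q\times k}$ of operator norm at most one. By Lemma 3, we can choose $b=b(\alpha)$ so that $(G_i)\in\mathcal N_b$ with probability at least $1-\alpha/2$. We also require $\mathbb P\{N(0,1)>b\}\le\alpha/2$.

The test accepts if and only if $\bar d(\widetilde Z,g)\le2r$ for some $g\in\mathcal N_b$. Its acceptance region is closed, and its type-I error is at most $\alpha/2$.

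Suppose that $(G_i)\in\mathcal N_b$ and that the test accepts. Then, for some $g\in\mathcal N_b$, the matrices $L_i=\Delta+G_i-g_i$ have ranks $r_i$ with average at most $R$. We bound $\delta=s_k(\Delta)$ in two ways.

*Step 1.* Let $U,V$ contain the leading $k$ singular vectors of $\Delta$, so that $\Sigma=U^T\Delta V\succeq\delta I_k$. Put $e_i=U^T(G_i-g_i)V$. Let $\theta_i$ be the orthogonal projection onto the row space of $U^TL_iV=\Sigma+e_i$. Its rank is at most $r_i$, and $(\Sigma+e_i)(I-\theta_i)=0$. Taking traces gives

$$\delta(k-r_i)\le-\operatorname{tr}e_i+\langle e_i,\theta_i\rangle .$$

Average over $i$ and use (8) and (10):

$$\delta(k-R)\le2b\big(k\sqrt{N/n}+R\sqrt k+\sqrt{RkN/n}\big).$$

Since $R\le k/4$, we conclude that

$$k\delta^2\le C(r^2+kN/n). \tag{11}$$

*Step 2.* Suppose that $k\ge r\sqrt n$. Put $j=\lfloor2R\rfloor\le k/2$, and obtain $\Delta'$ from $\Delta$ by setting its $j$ largest singular values to zero. This matrix is deterministic. Outside an event of probability at most $\alpha/2$,

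$$\langle\Delta',\bar G\rangle\ge-b\|\Delta'\|_F/\sqrt n. \tag{12}$$

More than half of the indices satisfy $r_i\le j$. By (9), more than half satisfy $\|G_i-g_i\|\le C\sqrt N$. An index with both properties gives

$$\|\Delta'\|=s_{j+1}(\Delta)\le\|\Delta-L_i\|\le C\sqrt N,$$

and hence $\|\Delta'\|_F\le CN$. The matrix $L_i'=\Delta'+G_i-g_i$ has rank at most $\min(N,r_i+j)$. Therefore

$$\|L_i'\|_*\le C(r_i+j)\sqrt N+N\big(\|G_i\|-3\sqrt N\big)_++N\big(\|g_i\|-3\sqrt N\big)_+ .$$

By (9) and $r\ge1$, this implies $\|\bar L'\|_*\le Cr\sqrt N$.

Let $O=\sum_{j<l\le k}u_lv_l^T$, where $u_l,v_l$ are the singular vectors of $\Delta$, and put $B=\bar G+\delta O$. We have $\|\bar g\|_F^2\ge2\langle\bar g,B\rangle-\|B\|_F^2$. Substitute $\bar g=\Delta'+\bar G-\bar L'$ and use $\langle\Delta',O\rangle\ge(k-j)\delta$. This gives

$$\|\bar g\|_F^2\ge\|\bar G\|_F^2+(k-j)\delta^2+2\langle\Delta',\bar G\rangle-2\|\bar L'\|_*(\|\bar G\|+\delta).$$

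By (8) and (12), it follows that $k\delta^2\le C(rN/\sqrt n+r\sqrt N\,\delta)$. Solving this quadratic inequality and using $k\ge r\sqrt n$, we obtain

$$k\delta^2\le C\big(rN/\sqrt n+r^2N/k\big)\le CrN/\sqrt n. \tag{13}$$

Use (11) when $k<r\sqrt n$ and (13) otherwise. Outside an event of probability at most $\alpha$, acceptance implies $k\delta^2\le C\Psi(N)$. Under $H_1(k,\rho)$ we have $k\delta^2\ge\rho^2/2$, which proves the claim for large $C_\alpha$. ∎

**Proof of Theorem 4(ii).** Set $M_2=0$ and $\delta=\rho/\sqrt k$. The hypothesis implies that at least one of the following holds:

$$\rho^2\le2c_\alpha r^2,\qquad\text{or}\qquad\rho^2\le2c_\alpha\sqrt{pq}\,\min\{k/n,\ r/\sqrt n\}.$$

In the first case, let $M_1$ have exactly $k$ nonzero singular values, all equal to $\delta$. Theorem 1 gives $W(P,Q)\le8\rho\le\alpha r$ for small $c_\alpha$. Apply Proposition 1(i).

In the second case, draw $M_1=\delta UV^T$, where $U,V$ are independent Haar orthonormal $k$-frames. With independent standard Gaussian matrices $G_i'$ and $G_i''$, write

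$$X_i=A+\frac{G_i'-\bar G'+G_i''}{\sqrt2},\qquad A=M_1+\frac{\bar G'}{\sqrt2}.$$

The matrix $A$ is independent of the remaining terms. A null sample $X^0$ has the same representation, with $A^0\sim N(0,I/(2n))$ in place of $A$.

Put $t=6n\delta^2/\sqrt{pq}$, which is at most $1/2$ for small $c_\alpha$. Let $M_1'$ be an independent copy of $M_1$. The inequality $\mathrm{KL}\le\log(1+\chi^2)$ and Lemma 4 give

$$\mathrm{KL}(P_A\|P_{A^0})\le\log Ee^{2n\langle M_1,M_1'\rangle}\le-\frac{k^2}2\log(1-t^2)\le k^2t^2 .$$

Let $F$ be a Borel function of the array that is 1-Lipschitz for $\bar d$. Then $nF$ belongs to $\mathcal F$ in each coordinate. Applying Theorem 1 to $G_1'',\dots,G_n''$ in turn shows that $a\mapsto E\{F(X)\mid A=a\}$ is $8\sqrt2$-Lipschitz in Frobenius norm. By (F2),

$$|EF(X)-EF(X^0)|\le\frac{8\sqrt2\,kt}{\sqrt n}=\frac{48\sqrt{2n}\,\rho^2}{\sqrt{pq}}\le\alpha r$$

for small $c_\alpha$. By (F1), there is a coupling with $E\bar d(X,X^0)\le\alpha r$.

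Given $X$, the adversary draws $X^0$ from this coupling and outputs it whenever $\bar d(X,X^0)\le r$. The power averaged over $M_1$ is then at most $2\alpha$. It is therefore at most $2\alpha$ for some $M_1$, and every value of $M_1$ satisfies $H_1(k,\rho)$. ∎

## Appendix B: Lemmas 3 and 4

**Lemma 3** *For each $\epsilon>0$ there is a $b$, depending only on $\epsilon$, such that a standard Gaussian array satisfies (8)–(10) with probability at least $1-\epsilon$.*

**Proof.** A standard Gaussian matrix $\Gamma$ with at most $l$ rows and $l$ columns satisfies $\mathbb P\{\|\Gamma\|>2\sqrt l+t\}\le e^{-t^2/2}$ (Davidson and Szarek, 2001). Integration gives

$$E\big(\|\Gamma\|-3\sqrt l\big)_+\le l^{-1/2}. \tag{14}$$

Markov's inequality now gives (9) and the first part of (8). Since $n\|\bar G\|_F^2$ is $\chi^2_{pq}$, Chebyshev's inequality gives the second part.

For (10), first fix contractions $U,V$. The norm $\|U^TG_iV\|$ is at most that of a $k\times k$ standard Gaussian compression of $G_i$. Since $\|\theta_i\|_*\le k$, inequality (14) yields

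$$E\|(U^TG_iV)\|_R\le3R\sqrt k+\sqrt k\le4R\sqrt k .$$

This random variable is a $\sqrt{R/n}$-Lipschitz function of the Gaussian array, because $\sum_i\|\theta_i\|_F^2\le nR$.

The two operator-norm unit balls have $1/4$-nets of cardinality at most $9^{kN}$. By bilinearity, the supremum in (10) is at most twice the maximum over these nets. Gaussian concentration and a union bound complete the proof. ∎

**Lemma 4** *Let $U,U'\in\mathbb R^{p\times k}$ and $V,V'\in\mathbb R^{q\times k}$ be independent Haar orthonormal frames. For $0\le\lambda<\sqrt{pq}/3$,*

$$E\exp\{\lambda\langle UV^T,U'V'^T\rangle\}\le\{1-9\lambda^2/(pq)\}^{-k^2/2}.$$

**Proof.** Realize $U'$ as the polar factor of a $p\times k$ standard Gaussian matrix $\Gamma$. It is independent of $\Gamma^T\Gamma$, so orthogonal invariance gives $E(\Gamma\mid U')=a_pU'$, where $a_p=E\|\Gamma\|_*/k$. We have $E\|\Gamma\|_F^2=pk$ and $E\operatorname{tr}\{(\Gamma^T\Gamma)^2\}=pk(p+k+1)$. Hölder's inequality therefore gives

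$$a_p\ge p/\sqrt{p+k+1}\ge\sqrt{p/3}.$$

Represent $V'$ in the same way. Given $U$ and $V$, two applications of Jensen's inequality bound the required expectation by

$$E\exp\Big\{\frac{\lambda}{a_pa_q}\langle\Gamma_1,\Gamma_2\rangle\Big\}=\Big(1-\frac{\lambda^2}{a_p^2a_q^2}\Big)^{-k^2/2},$$

where $\Gamma_1,\Gamma_2$ are independent $k\times k$ standard Gaussian matrices. ∎

## References

S. G. Bobkov and F. Götze. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. *Journal of Functional Analysis*, 163:1–28, 1999.

C. Bordenave, P. Caputo, and D. Chafaï. Spectrum of non-Hermitian heavy tailed random matrices. *Communications in Mathematical Physics*, 307:513–560, 2011.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

C. L. Canonne, S. B. Hopkins, J. Li, A. Liu, and S. Narayanan. The full landscape of robust mean testing: sharp separations between oblivious and adaptive contamination. In *FOCS*, 2023.

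M. Chen, C. Gao, and Z. Ren. A general decision theory for Huber's $\epsilon$-contamination model. *Electronic Journal of Statistics*, 10:3752–3774, 2016.

O. Costin and J. L. Lebowitz. Gaussian fluctuation in random matrices. *Physical Review Letters*, 75:69–72, 1995.

K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume I. North-Holland, 2001.

P. Delsarte. Bilinear forms over a finite field, with applications to coding theory. *Journal of Combinatorial Theory, Series A*, 25:226–241, 1978.

L. Erdős, H.-T. Yau, and J. Yin. Rigidity of eigenvalues of generalized Wigner matrices. *Advances in Mathematics*, 229:1435–1515, 2012.

A. Guntuboyina and H. Leeb. Concentration of the spectral measure of large Wishart matrices with dependent entries. *Electronic Communications in Probability*, 14:334–342, 2009.

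A. K. Gupta and D. K. Nagar. *Matrix Variate Distributions*. Chapman & Hall/CRC, 2000.

P. J. Huber. A robust version of the probability ratio test. *Annals of Mathematical Statistics*, 36:1753–1758, 1965.

I. Kim, S. Balakrishnan, and L. Wasserman. Robust multivariate nonparametric tests via projection averaging. *Annals of Statistics*, 48:3417–3441, 2020.

J. Liu, J. Li, J. You, and R. Zhang. Two-sample robust nonparametric tests for matrix-valued data: a double projection-averaging method. Manuscript.

Z. Liu, J. Park, T. Rekatsinas, and C. Tzamos. On robust mean estimation under coordinate-level corruption. In *ICML*, 2021.

K. Marton. A simple proof of the blowing-up lemma. *IEEE Transactions on Information Theory*, 32:445–446, 1986.

A. Montanari. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 19:385–403, 2008.

A. Montanari, D. Reichman, and O. Zeitouni. On the limitation of spectral methods: from the Gaussian hidden clique problem to rank one perturbations of Gaussian tensors. *IEEE Transactions on Information Theory*, 63:1572–1579, 2017.

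S. O'Rourke. Gaussian fluctuations of eigenvalues in Wigner random matrices. *Journal of Statistical Physics*, 138:1045–1066, 2010.

A. Perry, A. S. Wein, A. S. Bandeira, and A. Moitra. Optimality and sub-optimality of PCA I: spiked random matrix models. *Annals of Statistics*, 46:2416–2451, 2018.

P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *SODA*, 2012.

C. Villani. *Topics in Optimal Transportation*. American Mathematical Society, 2003.

B. Zhu, J. Jiao, and J. Steinhardt. Generalized resilience and robust statistics. *Annals of Statistics*, 50:2256–2283, 2022.
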